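# The Round Complexity of Learning Social Networks with Activations and Suppressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed to learn a hidden independent cascade network on $n$ agents from exact value injection queries. For every even $r\le n-2$, we show that the number of queries needed in $r$ rounds is $\varphi^{2n/r}$, up to a factor polynomial in $n$, where $\varphi$ is the golden ratio. The lower bound holds for randomized learners and acyclic networks with weights 0 and 1. The algorithm handles cycles and arbitrary weights. Thus a budget of $n^c$ queries, for constant $c>2$, takes $\Theta(n/\log n)$ rounds. We also show that the $O(n^2)$ query bound of Angluin, Aspnes and Reyzin can be met in $n-1$ rounds and cannot be met in $o(n)$ rounds. Finally, when no edge has weight 1, a randomized learner needs only $O(\sqrt n)$ rounds of polynomially many queries. If such a network is also acyclic, one round determines its behavior, although we give no efficient decoding procedure for that case.

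*Key words:* value injection queries, social networks, adaptivity, lower bounds

## 1. Introduction

An experiment on a population takes time. Someone who hands out samples of a product must wait for word to spread before measuring the effect. Experiments planned in advance can be run as a batch, but an experiment whose design depends on an earlier outcome has to wait for that outcome. The number of batches, or **rounds**, can therefore matter as much as the number of experiments.

We study this cost in the **independent cascade model** [9], in which an active agent gets one independent chance to activate each of its neighbors. The learner may activate some agents and suppress others, and it observes a single output agent. Such **value injection queries** were introduced for circuits by Angluin, Aspnes, Chen and Wu [4] and extended to probabilistic circuits by Angluin et al. [3].

The closest work to ours is that of Angluin, Aspnes and Reyzin [5]. They learn every independent cascade network with $O(n^2)$ queries that return the exact activation probability of the output, and they give an $\Omega(n^2)$ lower bound. Their algorithm uses the edges it has found to design the next experiment, and as written it can take $\Theta(n^2)$ rounds. We ask how far this can be reduced, and at what cost in queries.

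Adaptivity has been studied for learning hidden graphs and hypergraphs from edge-detecting queries [1, 2, 6], and for parallel search by Karp, Upfal and Wigderson [7]. Our main lower bound follows the strategy of [7], in which a random partition is revealed one part per round. Our algorithm uses cover-free families, which go back to Kautz and Singleton [8] and are used for nonadaptive learning in [1]. We know of no earlier lower bound on rounds for learning social networks by value injection.

The tradeoff has a sharp exponent: $r$ rounds cost about $\varphi^{2n/r}$ queries, where $\varphi=(1+\sqrt5)/2$. One might expect $2^{n/r}$, the cost of guessing which of the next $n/r$ agents to suppress. The cost is higher because one group of agents can obstruct two consecutive rounds. The analysis of our algorithm shows that no agent can obstruct more than two.

Section 2 defines the model. Section 3 gives the algorithm and the matching lower bound. Section 4 proves a second lower bound, $\Omega(n^2 2^{n/(8r)})$, which is the stronger one when the budget is close to $n^2$. Section 5 shows that far fewer rounds suffice when no edge has weight 1.

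## 2. Model

### 2.1. Networks and Experiments

We use the model of [5]. A **social network** $S$ has a set $A$ of $n$ agents, an **output** $o\in A$, and a weight $p_{uv}\in[0,1]$ for each ordered pair of distinct agents. The pair $(u,v)$ is an **edge** if $p_{uv}>0$. Cycles are allowed.

An **experiment** $e$ leaves each agent **free** or **fixes** it to a value in $[0,1]$. An agent fixed to $c$ is **fired** with probability $c$ and **suppressed** otherwise. Each edge is **open** with probability equal to its weight. All these choices are independent. The value $S(e)$ is the probability that an open path leads from a fired agent through free agents to $o$. Fixing $o$ reveals nothing, so we always leave it free.

We write $S(Z;F)$ for the value of the experiment that fires $Z$, leaves $F\setminus Z$ free, and suppresses all other agents. Here $o\in F\setminus Z$. We abbreviate $S(\{z\};F)$ to $S(z;F)$.

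Let $C(F)$ be the set of agents $z$ that have a path to $o$ on which every agent after $z$ lies in $F$. In particular, $o\in C(F)$. By considering the last member of $Z$ on such a path, we see that

$$S(Z;F)>0\iff Z\cap C(F)\ne\emptyset. \tag{1}$$

If all weights are 0 or 1 and $e$ has free set $F$, then

$$S(e)=1-\prod_{z\in C(F)\setminus F}(1-e(z)). \tag{2}$$

### 2.2. Example

Suppose that $u\to b\to x\to o$ is a path of edges of weight 1, and we wish to know whether $(u,x)$ is also an edge. We must leave $x$ free. If we also leave $b$ free, then firing $u$ fires the output in either case. So the experiment must free one agent and fix another. When these roles are hidden among many agents, the learner has to guess them or spend a round finding them.

### 2.3. The Learning Problem

An **exact query** on $e$ returns $S(e)$. Networks $S$ and $S'$ are **$\epsilon$-equivalent** if $|S(e)-S'(e)|\le\epsilon$ for all $e$, and **equivalent** if this holds with $\epsilon=0$.

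The learner is given $A$ and $o$. In each round it submits a batch of queries and then receives all their answers. Let $Q(n,r)$ be the least $q$ such that some randomized learner, using at most $r$ rounds and $q$ queries in total, outputs an equivalent network with probability at least $2/3$ for every target on $n$ agents.

Our algorithms inject only the values 0 and 1. Our lower bounds allow all values in $[0,1]$, and they hold even if the output need only be $\epsilon$-equivalent for some $\epsilon<1/2$. They also apply to queries that return one sample of the output, since an exact query can simulate such a query.

## 3. General Social Networks

This section establishes our main result.

**Theorem 1.** *There are constants $c_1,c_2>0$ such that, for every even $r$ with $2\le r\le n-2$,*

$$c_1\,\frac rn\,\varphi^{2n/r}\ \le\ Q(n,r)\ \le\ c_2\,n^2\left(\frac nr\right)^3\varphi^{2n/r}\log^2 n.$$

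We first give a simple algorithm that takes $n-1$ rounds. We then speed it up by guessing ahead, and finally prove the lower bound.

### 3.1. Learning in $n-1$ Rounds

A **chain** is a sequence $\pi=(v_0,\dots,v_h)$ of distinct agents such that $v_0=o$, each $(v_i,v_{i-1})$ is an edge, and there is no edge $(v_i,v_l)$ with $l<i-1$. We also write $\pi$ for its set of agents. The following is a form of Lemma 3 of [5].

**Lemma 2.** *Let $\pi=(v_0,\dots,v_h)$ be a chain, let $w_i=\prod_{l=1}^{i}p_{v_lv_{l-1}}$, and let $z\notin\pi$. Then*

$$S(z;\pi)=\sum_{i=0}^h w_i\,p_{zv_i}\prod_{l<i}(1-p_{zv_l}).$$

*Hence $S(z;\pi)$ determines $p_{zv_h}$, provided that the $w_i$ are known and the weights $p_{zv_l}$ for $l<h$ are known and less than 1.*

*Proof.* Condition on the least $i$ for which $(z,v_i)$ is open. A path within $\pi$ can lower its index by only one at a time. So the output fires exactly when $(v_i,v_{i-1}),\dots,(v_1,v_0)$ are all open. Under the stated conditions, the coefficient of $p_{zv_h}$ is known and positive. $\square$

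Fix a **source** $u\ne o$. An agent $v\ne u$ is a **trap** for $u$ if $p_{uv}=1$, and is **safe** otherwise. A set $D\subseteq A\setminus\{u\}$ is **closed for $u$** if it contains $o$ and every agent other than $u$ that has an edge to a safe member of $D$.

**Lemma 3.** *For each $u\ne o$, let $D_u$ be closed for $u$. Let $S'$ keep the weights $p_{uv}$ with $u\neq o$ and $v\in D_u$, and set all other weights to 0. Then $S'$ is equivalent to $S$.*

*Proof.* Fix an experiment and use the same random choices in both networks. If the output fires in $S'$, it fires in $S$.

Suppose it fires in $S$, and take a shortest open path from a fired agent through free agents to $o$. Let $(u,v)$ be an edge of this path. Every agent after $v$ is safe for $u$, since an edge of weight 1 is always open and would shorten the path. Working backward from $o$, closedness gives $v\in D_u$. So the whole path is present in $S'$. $\square$

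We run one search for each source $u$, all in parallel. The search keeps a set $D\subseteq A\setminus\{u\}$ of **discovered** agents, each either **pending** or **processed**. Agents outside $D\cup\{u\}$ are **undiscovered**. Initially $D=\{o\}$, and $o$ is pending. We maintain two invariants.

- **(I1)** Each $v\in D$ is the last agent of a known chain $\pi_v$ with known weights along it. The earlier agents of $\pi_v$ are processed and safe.
- **(I2)** For each processed $v$, the weight $p_{uv}$ is known. If $v$ is also safe, then no undiscovered agent has an edge to $v$.

To **process** a pending agent $v$, we need $p_{uv}$ and the weights $p_{zv}$ for all undiscovered $z$. We mark $v$ processed. If $v$ is safe, every undiscovered $z$ with $p_{zv}>0$ becomes pending, with **parent** $v$ and chain $\pi_z=(\pi_v,z)$. This is a chain by (I2), so the invariants are preserved.

By Lemma 2 and the invariants, each needed weight $p_{zv}$, including $p_{uv}$, is determined by the single query $S(z;\pi_v)$. We call this a **direct query**. The searches share these queries: for each pair $(z,v)$, only one search asks, in the first round in which any search requests it, and the weight is passed to the others.

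**Theorem 4.** *Every social network can be learned deterministically with at most $(n-1)^2$ exact queries in at most $n-1$ rounds.*

*Proof.* In each round, use direct queries to process all agents that were pending at its start. Every unfinished search processes at least one agent per round, so none is pending after $n-1$ rounds. Then $D$ is closed by (I2), and Lemma 3 applies. There are $(n-1)^2$ pairs $(z,v)$ with $z\ne o$ and $v\ne z$. $\square$

### 3.2. Guessing Ahead

To save rounds, we try to process an agent in the same round in which it is discovered. We need a query that happened to free the agent's chain and to suppress the other agents with edges into that chain. Two families of sets provide such queries.

**Lemma 5.** *For every integer $t\ge1$ there are families $\mathcal F$ and $\mathcal G$ of subsets of $A$, of sizes $O(t\varphi^t\log n)$ and $O(t^2\log n)$, with the following properties.*

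1. *If $X$ and $Y$ are disjoint and $2|X|+|Y|\le t$, then some $F\in\mathcal F$ contains $X$ and is disjoint from $Y$.*
2. *If $|Y|\le t$ and $z\notin Y$, then some $Z\in\mathcal G$ contains $z$ and is disjoint from $Y$.*

*Proof.* Form a random set by including each agent independently with probability $\varphi^{-2}$. Since $1-\varphi^{-2}=\varphi^{-1}$, it works for a given pair $(X,Y)$ with probability $\varphi^{-2|X|-|Y|}\ge\varphi^{-t}$. There are at most $(2n+1)^t$ pairs. By a union bound, $O(t\varphi^t\log n)$ independent random sets have property 1 with probability at least $1-1/n$.

For property 2, include each agent with probability $1/(t+1)$. Each of the at most $(n+1)^{t+1}$ requirements is met with probability at least $1/(3(t+1))$, and the same argument applies. $\square$

Set $t=\lceil 2n/r\rceil$ and fix such families.

---

**Algorithm 1. One round of the search for source $u$**

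1. Let $W$ be the set of pending agents and $U$ the set of undiscovered agents. These two sets stay fixed during the round.
2. For each $a\in W$, request the direct queries needed to process $a$.
3. For each $a\in W$ and $F\in\mathcal F$, put $E_{a,F}=\pi_a\cup(F\cap U)$. Request $S(u;E_{a,F})$, and request $S(Z\cap U;E_{a,F})$ for every $Z\in\mathcal G$.
4. Receive the answers and process every agent of $W$.
5. While some pending agent has a certificate, as defined below, process it.

---

Consider an agent $v$ that is pending during step 5. It was discovered in this round, so $\pi_v$ consists of $\pi_a$, for some $a\in W$, followed by a nonempty set $X_v\subseteq U$. Define

$$Y_v=\{z\in U\setminus X_v: z\text{ has an edge to an agent of }\pi_v\}.$$

The learner knows $X_v$ but may not know $Y_v$. For each $F\in\mathcal F$ it computes

$$C^*=U\setminus\bigcup\{Z\in\mathcal G: S(Z\cap U;E_{a,F})=0\}.$$

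We call $F$ a **certificate** for $v$ if $|C^*|\le t$ and $C^*\cap F=X_v$.

**Lemma 6.** *If $v$ has a certificate, then the answers already received determine the weights needed to process $v$. If $2|X_v|+|Y_v|\le t$, then $v$ has a certificate.*

*Proof.* Write $E=E_{a,F}$ and $C=C(E)\cap U$. By (1), $C\subseteq C^*$. If $|C|\le t$, then property 2 gives $C^*=C$.

If $X_v\subseteq F$, then $\pi_v\subseteq E$, so $X_v\cup Y_v\subseteq C$. Say that $F$ **isolates** $v$ if in addition $F\cap Y_v=\emptyset$. In that case no agent of $E\setminus\pi_v$ has an edge into $\pi_v$. These agents cannot help to fire the output, and $C=X_v\cup Y_v$.

Suppose $F$ is a certificate. Then $C=C^*$ and $X_v\subseteq F$. Also $Y_v\cap F\subseteq C\cap F=X_v$, so $Y_v\cap F$ is empty and $F$ isolates $v$. Hence $S(u;E)=S(u;\pi_v)$, which determines $p_{uv}$ by Lemma 2.

Now let $z$ be undiscovered, so that $z\in U\setminus X_v$. If $z\notin C$, then $p_{zv}=0$. Otherwise, property 2 supplies $Z\in\mathcal G$ with $Z\cap C=\{z\}$. The set $Z\cap U$ is disjoint from $\pi_v$, and $z$ is its only member with an edge into $\pi_v$. Thus $S(Z\cap U;E)=S(z;\pi_v)$, which determines $p_{zv}$.

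Finally, suppose $2|X_v|+|Y_v|\le t$. Property 1 supplies an $F$ that isolates $v$. For this $F$ we have $|C|\le t$, so $C^*=X_v\cup Y_v$ and $F$ is a certificate. $\square$

**Lemma 7.** *After $r$ rounds, every pending agent is a trap.*

*Proof.* For the analysis, let the search continue for one extra round. If no safe agent is pending at the end of some round, then nothing more is ever discovered. So if the lemma fails, there is a safe agent $v_s$ pending at the end of each round $s=1,\dots,r$. Let $X_s$ and $Y_s$ be its sets in that round. By Lemma 6,

$$2|X_s|+|Y_s|\ge t+1. \tag{3}$$

Let $N_s$ be the set of agents discovered in round $s$. Then $X_s\subseteq N_s$. An agent $z\in Y_s\setminus N_s$ is still undiscovered after round $s$. By (I1) and (I2), its edge into $\pi_{v_s}$ goes to $v_s$ itself. Since $v_s$ is safe, $z$ is discovered in step 4 of round $s+1$. So $z\in N_{s+1}$, and the parent of $z$ lies outside $N_{s+1}$.

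Sum the left side of (3) over $s$. An agent of $N_s$ can contribute only through $X_s$, $Y_s$ and $Y_{s-1}$, where $Y_0=\emptyset$. The first two sets are disjoint, so the agent contributes at most 2 unless it lies in $X_s\cap Y_{s-1}$, when it contributes 3. Only the first agent of $X_s$ has its parent outside $N_s$, so $|X_s\cap Y_{s-1}|\le1$. Therefore

$$r(t+1)\le 2(n-2)+r,$$

which contradicts $t\ge 2n/r$. $\square$

After round $r$, we set $p_{uv}=1$ for every pending $v$. By Lemma 7 these values are correct and $D$ is closed for $u$. Lemma 3 then gives an equivalent network.

An agent belongs to $W$ at most once in each search. The total number of queries is therefore at most

$$(n-1)^2\bigl(1+|\mathcal F|(|\mathcal G|+1)\bigr)=O(n^2t^3\varphi^t\log^2n).$$

This proves the upper bound of Theorem 1, and it holds for odd $r\le n$ as well. Given the two families, the algorithm is deterministic and uses a number of arithmetic operations polynomial in this query bound.

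### 3.3. A Matching Lower Bound

The proof of Lemma 7 suggests a hard instance. The learner should be stopped at a safe agent with many undiscovered in-neighbors, and those same agents should obstruct it again in the next round. We build a network that forces this on every learner.

**Theorem 8.** *Let $k=\lceil r/2\rceil$ and $m=\lfloor (n-2)/k\rfloor$, and suppose $m\ge2$ and $\epsilon<1/2$. Any randomized $r$-round algorithm that learns acyclic networks with weights in $\{0,1\}$ to $\epsilon$-equivalence, with probability at least $2/3$, needs at least*

$$\frac13\max_{1\le j\le m/2}\binom{m-j}{j}\ \ge\ \frac{\varphi^{m-1}}{3m}$$

*queries.*

Fix $j$ with $1\le j\le m/2$. The network has the output $o$, a known agent $u$, and $km$ further agents. Any remaining agents are known to be isolated, and we ignore them. The $km$ agents are assigned uniformly at random to the positions between $o$ and $u$ in the list

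$$o,\quad P_1,B_1,P_2,\quad P_3,B_2,P_4,\quad\dots,\quad P_{2k-1},B_k,P_{2k},\quad u.$$

Each **segment** $P_s$ has $j$ positions, and $y_s$ denotes its last agent. Each **barrier** $B_i$ has $m-2j$ positions. The **spine** is the sequence $o,P_1,P_2,\dots,P_{2k}$. The edges, all of weight 1, are as follows.

1. Each spine agent other than $o$ has an edge to the preceding spine agent.
2. Each agent of $B_i$ has an edge to $y_{2i-1}$.
3. Each agent listed after $B_i$, including $u$, has an edge to every agent of $B_i$.
4. The edge $(u,y_{2k})$ is present if and only if $\sigma=1$, where $\sigma$ is an independent uniform bit.

All edges point backward in the list, so the network is acyclic. Firing $u$, freeing the spine and suppressing the barriers returns $\sigma$. Hence, for a fixed assignment, no hypothesis is $\epsilon$-equivalent to the networks for both values of $\sigma$.

Let $K_s$ be the initial part of the list ending with $P_s$, and let $I_s$ record which agent occupies each of its positions. Let $I_0$ record nothing. Call a query **$s$-lucky** if it frees every agent of $P_s$ and no agent of $B_{\lceil s/2\rceil}$.

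**Lemma 9.** *For each $s\le2k$ there is a rule, depending only on $I_s$ and the query, that correctly answers every query that is not $s$-lucky.*

*Proof.* Let $F$ be the free set of such a query. By (2), it suffices to determine $C(F)$. No edge leaves $K_s$, so $I_s$ determines $C(F)\cap K_s$. It therefore also determines

$$R=C(F)\cap K_s\cap F.$$

The rule places all agents outside $K_s$ in $C(F)$ if $R$ contains a barrier agent or $y_s$. Otherwise it places none of them there. We check three cases.

*The set $R$ contains a barrier agent.* Every agent outside $K_s$ has an edge to it, so the rule is correct.

*The set $R$ contains neither a barrier agent nor $y_s$.* Every edge entering $K_s$ ends at a barrier agent or at $y_s$. So no outside agent lies in $C(F)$, and the rule is correct.

*The set $R$ contains $y_s$ but no barrier agent.* A free path from $y_s$ to $o$ lies in $R$, so it follows the spine. Thus $P_1,\dots,P_s$ are all free. Put $i=\lceil s/2\rceil$. Then $y_{2i-1}\in R$, so $B_i\subseteq C(F)$. Because the query is not $s$-lucky, some $b\in B_i$ is free.

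If $s=2i$, then $b\in K_s$ and hence $b\in R$, contrary to the assumption of this case. So $s=2i-1$. Every agent outside $K_s$ then belongs to $B_i$ or has an edge to $b$. All of them lie in $C(F)$, as the rule says. $\square$

*Proof of Theorem 8.* Suppose the learner makes at most $q$ queries, and put $N=\binom{m-j}{j}$. Fix its coins so that it succeeds with probability at least $2/3$ over our random network. Consider a simulated run in which every query of round $s$ is answered by the rule of Lemma 9 for $s$. Stop this run if it tries to exceed $q$ queries or $r$ rounds.

The simulated run does not depend on $\sigma$, and its queries in round $s$ are determined by $I_{s-1}$. Whether $s$ is odd or even, $I_{s-1}$ records no position of $P_s$ or of $B_{\lceil s/2\rceil}$.

Condition on $I_{s-1}$ and on the set $T=P_s\cup B_{\lceil s/2\rceil}$, which has $m-j$ members. The agents of $P_s$ form a uniformly random $j$-subset of $T$. A query with free set $F$ is $s$-lucky exactly when this subset equals $F\cap T$, which has probability at most $1/N$.

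Let $\lambda$ be the probability that, for some $s$, the simulated run makes an $s$-lucky query in round $s$. Summing over queries gives $\lambda\le q/N$. If there is no such query, the real run agrees with the simulated run for both values of $\sigma$, and it succeeds for at most one of them. Therefore

$$\frac23\le\lambda+\frac{1-\lambda}{2}.$$

This gives $\lambda\ge1/3$ and $q\ge N/3$.

It remains to choose $j$. The sum $\sum_{j=0}^{\lfloor m/2\rfloor}\binom{m-j}{j}$ is the $(m+1)$st Fibonacci number, which is at least $\varphi^{m-1}$. It has at most $m$ terms, and the term for $j=1$ is at least the term for $j=0$. So some $j\ge1$ gives $N\ge\varphi^{m-1}/m$. $\square$

For even $r\le n-2$ we have $m\ge 2$ and $2n/r-3\le m\le 2n/r$. This completes the proof of Theorem 1.

**Corollary 10.** *Suppose $n^{2+\delta}\le q\le 2^{o(n)}$ for a constant $\delta>0$. The least number $r$ of rounds in which $q$ queries suffice satisfies*

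$$(2-o(1))\frac{n}{\log_\varphi q}\ \le\ r\ \le\ (2+o(1))\frac{n}{\log_\varphi (q/n^2)}.$$

*In this range, $r=\Theta(n/\log n)$ for polynomial $q$, and $r=(2+o(1))\,n/\log_\varphi q$ for $q=n^{\omega(1)}$.*

*Proof.* Take logarithms in Theorem 1. At the values of $r$ in the statement, the factors $n/r$ and $\log n$ contribute $O(\log\log q)=o(\log(q/n^2))$. Both displayed bounds tend to infinity and $Q(n,r)$ is nonincreasing in $r$, so rounding $r$ to an even number affects only the $o(1)$ terms. $\square$

The construction also settles the case of one round. Use the list $o,P_1,B_1,u$ with $|P_1|=\lceil (n-2)/2\rceil$, and let $\sigma$ control the edge $(u,y_1)$. The proof of Lemma 9 for $s=1$ is unchanged, and the argument above gives $Q(n,1)=\Omega(2^n/\sqrt n)$. Conversely, the $(n-1)2^{n-2}$ queries of the form $S(z;F)$ include every query that the algorithm of Theorem 4 might make. Up to polynomial factors, one round costs $2^n$ queries and two rounds cost $\varphi^n$.

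## 4. Nearly Quadratic Budgets

Theorem 8 does not exclude learning with $O(n^2)$ queries in $O(n/\log n)$ rounds. To exclude this, we hide many paths in one network and arrange that each query gives information about only one of them. Hiding a path in a layered graph is a device familiar from the circuit lower bounds of [4].

**Theorem 11.** *For all sufficiently large $n$ and all $r\ge1$,*

$$Q(n,r)=\Omega\bigl(n^2\,2^{n/(8r)}\bigr).$$

*The bound holds for acyclic networks with weights in $\{0,1\}$, and for $\epsilon$-equivalence with any $\epsilon<1/2$.*

*Proof.* Put $M=\lfloor n/10\rfloor$, $L=\lfloor(n-1-M)/2\rfloor$ and $d=\lceil\log_2M\rceil$. Layer 0 is $\{o\}$. For $1\le h\le L$, layer $h$ consists of two agents $(h,0)$ and $(h,1)$, each with edges to all of layer $h-1$.

There are also $M$ sources. Source $u$ has a string $y_u\in\{0,1\}^L$ and an edge to $(h,1-y_u[h])$ for each $h$. The first $d$ bits of $y_u$ are a public address, different for each source. All other bits are independent and uniform. Every edge has weight 1, and any leftover agent is isolated.

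Fire $u$ and free only $o$ and the agents that spell a string $x\in\{0,1\}^L$. The answer is 0 if $x=y_u$ and 1 otherwise. So an $\epsilon$-equivalent hypothesis determines all the strings.

Now consider any query, with free set $F$. Let $H$ be the largest number such that layers $1,\dots,H$ all meet $F$. Which layer agents lie in $C(F)$ does not depend on the strings. If one of the layers $1,\dots,H$ has two free agents, then every source lies in $C(F)$.

Otherwise, the free agents in these layers spell a string $x$ of length $H$, and a source $u$ lies outside $C(F)$ exactly when $x$ is a prefix of $y_u$. The public addresses settle this for all but at most one source. By (2), we can therefore simulate each query with at most one test of the form "is $x$ a prefix of $y_u$?"

A batch of $b$ prefix tests on one string has at most $b+1$ outcomes, because the longest successful test determines all the answers. Fix the learner's coins so that it succeeds with probability at least $2/3$. Let $b_{s,u}$ be the number of tests on $y_u$ in round $s$, and let $q$ be the query budget. By the chain rule and concavity, the entropy of all the test outcomes is at most

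$$\sum_{s,u}\mathbb E\log_2(1+b_{s,u})\le rM\log_2\left(1+\frac q{rM}\right).$$

By Fano's inequality, this entropy is at least $\frac23M(L-d)-1$, which exceeds $Mn/4$ for large $n$. Hence

$$q\ge rM\bigl(2^{n/(4r)}-1\bigr)\ge\frac{\ln2}{4}\,Mn\,2^{n/(8r)}.$$

The last step uses $2^x-1\ge(x\ln2)\,2^{x/2}$ for $x\ge0$. $\square$

Thus every learner that uses $O(n^2)$ queries needs $\Omega(n)$ rounds, matching Theorem 4. Together with Section 3.2, the theorem also gives $Q(n,r)=n^2\,2^{\Theta(n/r)}$ for $r\le n/\log\log n$.

Theorem 11 also fills a gap in the fully adaptive case. The $\Omega(n^2)$ proof in [5] counts one bit per answer, which is valid when all injected values are 0 or 1. With the fractional values that the model permits, the two-layer family used there can be learned in $O(n)$ queries. Free one middle agent, suppress the others, and fix the $i$th first-layer agent to $1-1/\ell_i$, where $\ell_i$ is the $i$th prime. By (2), the answer identifies all in-neighbors of the free agent. Theorem 11 shows that the $\Omega(n^2)$ bound nevertheless holds in the full model.

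## 5. Networks without Edges of Weight 1

Angluin, Aspnes and Reyzin first treat networks without edges of weight 1, and then obtain the same query bound for all networks. When rounds are counted, the two cases are far apart.

We use the following result of Karp, Upfal and Wigderson [7]. Given membership tests for a nonempty downward-closed family of subsets of an $n$-element set, a randomized algorithm finds a maximal member in $O(\sqrt n)$ expected rounds, each with polynomially many tests.

**Theorem 12.** *Networks with all weights less than 1 can be learned with probability at least $2/3$ using polynomially many exact queries in $O(\sqrt n)$ rounds.*

*Proof.* For $u\ne o$, let $D_u$ be the set of agents with a path to $o$ that avoids $u$. This set is closed for $u$. One round finds all the sets $D_u$ and all the weights $p_{uo}$.

Fix $u$ and $v\in D_u\setminus\{o\}$. The subsets of $A\setminus\{u,v,o\}$ whose deletion, together with that of $u$, leaves a path from $v$ to $o$ form a downward-closed family. By (1), one query tests membership. Run $O(\log n)$ independent copies of the algorithm of [7] for every pair $(u,v)$ in parallel, stopping at twice the bound on its expected number of rounds. By Markov's inequality and a union bound, with probability at least $2/3$ we obtain a maximal set for every pair.

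By maximality, every path from $v$ to $o$ among the remaining agents uses all of them. So these agents form a chain ending at $v$. One further round finds its order: with the rest of the chain free, firing $x$ and suppressing $y$ gives 0 exactly when $y$ precedes $x$.

In a final round, ask $S(u;\pi)$ for every prefix $\pi$ of the chain. For every proper prefix, also ask $S(x;\pi)$, where $x$ is the next agent. There are no traps, so repeated use of Lemma 2 gives $p_{uv}$. Lemma 3 completes the proof. $\square$

For acyclic networks, adaptivity can be removed entirely, and the queries can be very small. This also answers, for this class, the question in [5] about restrictions on query size. The proof adapts the standard argument that mean parameters determine the natural parameters of an exponential family [10].

**Theorem 13.** *Among acyclic networks with all weights less than 1, a network is determined up to equivalence by a fixed set of fewer than $3n^2/2$ exact queries, each fixing at most two agents.*

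*Proof.* For distinct $u,v\ne o$, use three kinds of experiment: fire $u$; fire $u$ and suppress $v$; fire both $u$ and $v$. All other agents are free. Suppose $S$ and $S'$ give the same answers.

The first kind identifies the agents with no path to $o$. They do not affect the behavior, so we delete them. Among the rest, suppressing $v$ lowers the effect of firing $u$ if and only if there is a path from $u$ to $v$. Such a path is clearly necessary. If one exists, acyclicity lets us extend it to a simple path to $o$, and with positive probability exactly the edges of this path are open.

Thus $S$ and $S'$ have the same reachability relation. We can order the agents as $v_0=o,v_1,v_2,\dots$ so that all edges of both networks point to lower indices.

Suppose inductively that the networks agree on $V=\{v_0,\dots,v_{i-1}\}$, and let $u=v_i$. Let $R$ be the random set of agents in $V$ with an open path to $o$. It has the same distribution in both networks. Put $\theta_v=-\ln(1-p_{uv})$ and $\theta(R)=\sum_{v\in R}\theta_v$, and define $\theta'$ likewise for $S'$.

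When $u$ is fired, the output stays inactive with probability $\mathbb E[\exp(-\theta(R))]$. When $u$ and $v\in V\setminus\{o\}$ are both fired, this probability is $\mathbb E[\exp(-\theta(R))\mathbf 1_{v\notin R}]$. Subtracting, and recalling that $o\in R$ always, we obtain

$$\mathbb E\Bigl[\bigl(\exp(-\theta(R))-\exp(-\theta'(R))\bigr)\mathbf 1_{v\in R}\Bigr]=0\qquad\text{for all }v\in V.$$

Multiply by $\theta_v-\theta'_v$ and sum over $v$. This gives

$$\mathbb E\Bigl[\bigl(\exp(-\theta(R))-\exp(-\theta'(R))\bigr)\bigl(\theta(R)-\theta'(R)\bigr)\Bigr]=0.$$

The quantity inside the expectation is negative unless $\theta(R)=\theta'(R)$. So this equality holds for every value of $R$ that has positive probability.

Each prefix $\{v_0,\dots,v_h\}$ with $h<i$ is such a value. It occurs when the edges within that prefix are open and all others are closed. Comparing consecutive prefixes gives $\theta=\theta'$, which completes the induction. $\square$

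Theorem 13 gives no efficient way to recover the weights. Moreover, both theorems in this section depend on exact answers. If every weight 1 in our lower bound networks is replaced by $1-\eta$, each answer changes by at most $n\eta$. An oracle with any positive additive tolerance can then, for small enough $\eta$, answer as the original network does. Against such an oracle, Theorems 8 and 11 hold even for acyclic networks with all weights less than 1.

## 6. Open Problems

Theorem 1 leaves a polynomial factor undetermined. For a budget of $n^c$ queries with $c>2$, this affects the leading constant: the number of rounds lies between about $2/c$ and $2/(c-2)$ times $n/\log_\varphi n$. It would be interesting to know whether the constructions of Theorems 8 and 11 can be combined to close this gap. For fixed odd $r\ge3$, our bounds place the exponent of $\varphi$ between $2n/(r+1)$ and $2n/r$.

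For cyclic networks without edges of weight 1, we do not know whether polynomially many exact queries need more than one round. In particular, do experiments that fix a constant number of agents determine every such network? For acyclic networks two agents suffice, and the remaining question is whether the weights can be recovered from those answers in polynomial time.
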